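\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bbm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kb}[1]{|#1\rangle\!\langle#1|}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\qq}{\mathsf{q}}
\allowdisplaybreaks

\title{Trading off the two error exponents\\ in transformations of pairs of quantum states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
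\maketitle

\begin{abstract}
Binary quantum hypothesis testing amounts to transforming a pair of states $(\rho,\sigma)$ into a pair of orthogonal states. We study the exponential decay of the two errors when $n$ copies of $(\rho,\sigma)$ are instead transformed into $Rn$ copies of a general pair $(\rho',\sigma')$, all in finite dimensions. We give a single-letter upper bound on the rate $R$ at given error exponents, in terms of $\alpha$-$z$ R\'enyi divergences. The bound is attained for arbitrary pairs when the exponents lie below the log-Euclidean Hoeffding curve of $(\rho,\sigma)$. It is attained for all exponents if the supports in either pair intersect trivially, or if the input is supplemented by one qubit in one of two pure states of suitable overlap $e^{-o(n)}$. For an arbitrary input and a commuting target we determine the optimal unassisted rate for all exponents, which settles the large deviation regime left open by Lipka-Bartosik et al. The exponent of $s$-hypothesis testing found by Salzmann and Datta is recovered as the case of an orthogonal target. For general non-commuting targets above the log-Euclidean curve further constraints appear, and there the unassisted problem remains open.
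\end{abstract}

\section{Introduction}

Suppose that Bob is handed a quantum system whose state is either $\rho$ or $\sigma$. He has to hand on a system in the state $\rho'$ in the first case and in the state $\sigma'$ in the second. We call $(\rho,\sigma)$ the \emph{source} and $(\rho',\sigma')$ the \emph{target}. His most general strategy is a quantum channel $\cN$, and its \emph{type I} and \emph{type II errors} are
\begin{align*}
\alpha(\cN):=\tfrac12\|\cN(\rho)-\rho'\|_1,\qquad \beta(\cN):=\tfrac12\|\cN(\sigma)-\sigma'\|_1 .
\end{align*}
If $\sigma$ and $\sigma'$ are Gibbs states and $\beta(\cN)=0$, this is state conversion by Gibbs-preserving maps. If $\rho'$ and $\sigma'$ are orthogonal, it is binary hypothesis testing.

For hypothesis testing with many copies the decay of the errors is well understood, through the quantum Stein lemma \cite{HP91,ON}, the Chernoff bound \cite{Aud,NS} and the Hoeffding bound \cite{Hay07,Nag}. Salzmann and Datta \cite{SD} joined the asymmetric and symmetric settings by a family of tasks, $s$-hypothesis testing. Their definition makes sense for any target:
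\begin{align}\label{eq:Qs}
Q^{(s)}:=\min\big\{\beta(\cN)\,\big|\,\alpha(\cN)\le\beta(\cN)^s\big\}=\min_{\cN}\max\big\{\alpha(\cN)^{1/s},\beta(\cN)\big\},\qquad s>0.
\end{align}
(For the equality, mix a channel having $\alpha>\beta^s$ with the constant channel with output $\rho'$ until $\alpha=\beta^s$.) They proved that, for an orthogonal target and $n$ copies of the source, $Q^{(s)}$ decays with the exponent
\begin{align*}
\xi_s(\rho\|\sigma)=\sup_{0<\theta<1}\frac{\log\Tr(\rho^\theta\sigma^{1-\theta})}{\theta(1-s)-1}.
\end{align*}
It equals the Chernoff divergence at $s=1$ and tends to the relative entropy $D(\rho\|\sigma)$ as $s\to0$.

Less is known for other targets. With $\beta=0$ and $\alpha\to0$, the optimal number of target copies per source copy is $D(\rho\|\sigma)/D(\rho'\|\sigma')$ \cite{Mat,BST,WW}. A symmetric counterpart leads to the ratio of Chernoff divergences \cite{SDGWW}. Lipka-Bartosik, Chubb, Renes, Tomamichel and Korzekwa \cite{LB} determined the rate for commuting targets in the small deviation, moderate deviation and strong converse regimes. For exponentially small errors they obtained upper and lower bounds, which coincide when \emph{both} pairs commute \cite[Theorem 5]{LB}. For non-commuting targets they obtained only an upper bound. The strong converse exponent in purified distance was found in \cite{BY}. Error exponents for distillation and dilution, where one of the pairs is a standard unit of distinguishability, were studied in \cite{Wil,WRTT}.

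This leaves the following question: \emph{what replaces the Hoeffding bound and the exponent $\xi_s$ when the target is not orthogonal?}

Bob can always test and then prepare, so the question is how much he gains by not deciding. The answer cannot be read off from the exponents of hypothesis testing (Remark~\ref{rem:tests}). Those depend on eigenvalues $\lambda,\mu$ of the two states, with eigenvectors $e,f$, only through the products $\lambda|\ip ef|^2$ and $\mu|\ip ef|^2$ \cite{NS}. A transformation has to carry the inner product $\ip ef$ over to the target, and so it depends on all three numbers.

\subsection*{Main results and layout of the paper}

All spaces are finite-dimensional and logarithms are natural. To exclude trivial cases we assume throughout that $\rho,\sigma$ are not orthogonal and that $\rho'\neq\sigma'$.

Let $a,b\in(0,\infty]$. A rate $R>0$ is \emph{$(a,b)$-achievable} if there are channels transforming $(\rho^{\otimes n},\sigma^{\otimes n})$ into $(\rho'^{\otimes m},\sigma'^{\otimes m})$, where $m=\lfloor Rn\rfloor$, with errors
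\begin{align*}
\alpha_n\le e^{-na+o(n)},\qquad\beta_n\le e^{-nb+o(n)}.
\end{align*}
An infinite exponent means that the error is exactly zero for large $n$. Let $R(a,b)$ be the supremum of these rates, or $0$ if there are none. Every smaller positive rate is achievable, by discarding copies.

We define $R_{\rm aux}(a,b)$ in the same way with the source $(\rho^{\otimes n}\otimes\phi_n,\sigma^{\otimes n}\otimes\tilde\phi_n)$, where $\phi_n,\tilde\phi_n$ are pure qubit states of our choice with $\Tr(\phi_n\tilde\phi_n)=e^{-o(n)}$.\footnote{By Theorem~\ref{thm:main}, such a qubit does not change the exponent of $s$-hypothesis testing for any $s>0$. It is not negligible at $s=0$, because distinct pure states have infinite relative entropy.}

For $p,q>0$ and $x,y\ge0$ put
\begin{align}
\psi(p,q)&:=-(p+q)\log\Tr\Big[\big(\rho^{p/2}\sigma^q\rho^{p/2}\big)^{1/(p+q)}\Big],\label{eq:psi}\\
W(x,y)&:=\sup_{0<p,q\le1}\big\{\psi(p,q)-px-qy\big\}.\nonumber
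\end{align}
Thus $\psi(p,q)/q$ is the $\alpha$-$z$ R\'enyi divergence \cite{AD} of order $p/(p+q)$ with $z=1/(p+q)$. The square $0<p,q\le1$ is the range in which it satisfies data processing \cite{Zha}. A prime on a function refers to the target, so $\psi'>0$ on this square, and $\psi'=\infty$ for an orthogonal target. With $\inf\emptyset=\infty$, define
\begin{align}
\Gamma(a,b)&:=\big\{(x,y)\in[0,\infty)^2\,\big|\,x+W(x,y)<a,\ y+W(x,y)<b\big\},\nonumber\\
R_0(a,b)&:=\inf_{(x,y)\in\Gamma(a,b)}\ \inf_{0<p,q\le1}\ \frac{W(x,y)+px+qy}{\psi'(p,q)}.\label{eq:R0}
\end{align}
We call $(a,b)$ \emph{subcritical} if no state $\tau$ satisfies both $D(\tau\|\rho)<a$ and $D(\tau\|\sigma)<b$. The boundary of this region is the log-Euclidean Hoeffding curve of the source.

\begin{itemize}
\item Our first result allows both pairs to be non-commuting.
\begin{theorem}\label{thm:main}
For all $a,b\in(0,\infty]$ we have
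\begin{align*}
R(a,b)\le R_{\rm aux}(a,b)=R_0(a,b).
\end{align*}
Moreover, $R(a,b)=R_0(a,b)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $(a,b)$ is subcritical;
\item[(ii)] $\supp\rho\cap\supp\sigma=\{0\}$ or $\supp\rho'\cap\supp\sigma'=\{0\}$.
\end{enumerate}
\end{theorem}
We study $W$ in Section~\ref{sec:W} and prove the theorem in Section~\ref{sec:general}.

\item For commuting targets we find the unassisted rate for all exponents and all supports. Let $\widetilde D_\gamma$ be the sandwiched R\'enyi divergence, and put
\begin{align*}
C(y):=\sup_{\gamma>1}\frac{\gamma-1}{\gamma}\big(y-\widetilde D_\gamma(\rho\|\sigma)\big)
\end{align*}
if $\supp\rho\subseteq\supp\sigma$, and $C:=0$ otherwise. Let $C'_R(y):=R\,C'(y/R)$, which is non-increasing in $R$. Let $R_+(a,b)$ be the supremum of all $R>0$ with
\begin{align}\label{eq:tail}
C'_R(y)\ge\min\{C(y),a\}\qquad\text{for all }0\le y<b,
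\end{align}
or $0$ if there are none. Define $R_-(a,b)$ likewise after exchanging $\rho\leftrightarrow\sigma$, $\rho'\leftrightarrow\sigma'$ and $a\leftrightarrow b$.
\begin{theorem}\label{thm:comm}
If $\rho'$ and $\sigma'$ commute, then for all $a,b\in(0,\infty]$
\begin{align*}
R(a,b)=\min\big\{R_0(a,b),\,R_+(a,b),\,R_-(a,b)\big\}.
\end{align*}
The right-hand side is an upper bound on $R(a,b)$ for every target.
\end{theorem}
The case $b=\infty$ is the regime of \cite[Theorem 5]{LB}. The proof is in Section~\ref{sec:comm}.

\item In Section~\ref{sec:s} we return to \eqref{eq:Qs}. Suppose for instance that the target consists of pure states with $\Tr(\rho'\sigma')=e^{-\ell}$, and that $\supp\rho\cap\supp\sigma\ne\{0\}$. Then at every rate $R>0$ the exponent of $Q^{(s)}$ is
\begin{align}\label{eq:pure}
\sup_{0<\theta<1,\ z\ge1}\frac{\log\Tr\big[(\rho^{\theta/2z}\sigma^{(1-\theta)/z}\rho^{\theta/2z})^z\big]+(z-1)R\ell}{\theta(1-s)-1}.
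\end{align}
The terms with $z=1$ give $\xi_s(\rho\|\sigma)$.
\end{itemize}

We do not determine $R(a,b)$ in general when $(a,b)$ is not subcritical and the target states are non-commuting with intersecting supports. Remark~\ref{rem:open} shows that the formulas above can fail there.

The $\alpha$-$z$ divergences were previously shown by Verhagen, Tomamichel and Haapasalo \cite{VTH} to govern large-sample transformations of classical-quantum pairs with pure components. Our proofs also borrow several ideas. The reduction by permutation symmetry goes back to Hayashi \cite{Hay02}, and constructing channels by matching Gram matrices is a standard device \cite{CJW}. The triangular factorisation in Lemma~\ref{lem:nested} is related in spirit to the Gram--Schmidt measurements of Li \cite{Li}.

\section{A two-parameter family of overlaps and its exponent $W(x,y)$}\label{sec:W}

Consider a pair of states with spectral decompositions $\rho=\sum_i\lambda_i\kb{e_i}$ and $\sigma=\sum_j\mu_j\kb{f_j}$. For thresholds $\lambda,\mu>0$ define its \emph{overlap}
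\begin{align}\label{eq:omega}
\omega(\lambda,\mu):=\Tr\Big[\min\Big\{1,\frac\rho\lambda\Big\}\min\Big\{1,\frac\sigma\mu\Big\}\Big]
=\sum_{i,j}\min\Big\{1,\frac{\lambda_i}\lambda\Big\}\min\Big\{1,\frac{\mu_j}\mu\Big\}|\ip{e_i}{f_j}|^2 .
\end{align}

Before evaluating it on many copies we remove multiplicities. By Schur--Weyl duality, the algebra of permutation-invariant operators on $\cH^{\otimes n}$ has the form $\bigoplus_\nu\mathcal B(\mathcal V_\nu)\otimes\1_{k_\nu}$. Write $\rho^{\otimes n}=\bigoplus_\nu\rho^{(\nu)}\otimes\1_{k_\nu}/k_\nu$ and set $\rho_n:=\bigoplus_\nu\rho^{(\nu)}$. Define $\sigma_n$ likewise. This \emph{reduced pair} has the following properties.
\begin{itemize}
\item It is exactly interconvertible with $(\rho^{\otimes n},\sigma^{\otimes n})$, by discarding or appending the maximally mixed factors. We may therefore replace source and target by their reduced pairs.
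\item Its dimension $N_n$ is at most that of the algebra, so $N_n\le(n+1)^{(\dim\cH)^2}$.
\item Its function \eqref{eq:psi} is $n\psi$. Indeed, the trace in \eqref{eq:psi} is multiplicative under tensor products, additive under direct sums and homogeneous of degree one in $(\rho,\sigma)$.
\item Its non-zero eigenvalues lie in $[e^{-nK},1]$, where $e^{-K}$ is the least non-zero eigenvalue of $\rho$ and $\sigma$.
\end{itemize}
A commuting pair has a commuting reduced pair. We write $\omega_n$ for the overlap of $(\rho_n,\sigma_n)$.

\begin{lemma}[Properties of $W$]\label{lem:W}$ $
\begin{enumerate}
\item $W$ is finite, non-negative, convex and non-increasing in each variable. For $0<p,q\le1$,
\begin{align}\label{eq:legendre}
\min_{x,y\ge0}\{W(x,y)+px+qy\}=\psi(p,q).
\end{align}
\item Uniformly in $x,y\ge0$,
\begin{align}\label{eq:limit}
-\tfrac1n\log\omega_n(e^{-nx},e^{-ny})\longrightarrow W(x,y).
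\end{align}
Moreover, $W$ is Lipschitz and depends only on $\min\{x,K\}$ and $\min\{y,K\}$.
\item For $0<\theta<1$, as $t\downarrow0$,
\begin{align}\label{eq:flat}
\frac{\psi(t\theta,t(1-\theta))}{t}\ \uparrow\ \psi^\flat(\theta):=\min_\tau\big\{\theta D(\tau\|\rho)+(1-\theta)D(\tau\|\sigma)\big\}.
\end{align}
We have $W(x,y)=0$ if and only if some state $\tau$ has $D(\tau\|\rho)\le x$ and $D(\tau\|\sigma)\le y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the eigenvalues and eigenvectors of the reduced pair, and let $S_n\subset[0,K]^2\times[0,\infty)$ be the set of all finite triples $-\frac1n(\log\lambda_i,\log\mu_j,\log|\ip{e_i}{f_j}|^2)$. Put $X=\rho_n^{p/2}\sigma_n^{q/2}$. Then $\|X\|^2\le e^{-n\psi(p,q)}\le N_n^{p+q}\|X\|^2$, and $\|X\|$ is within a factor $N_n$ of the largest $|\ip{e_i}{Xf_j}|$. Hence
\begin{align}\label{eq:min}
\psi(p,q)=\lim_{n\to\infty}\ \min_{(\bar x,\bar y,\bar w)\in S_n}\{p\bar x+q\bar y+\bar w\}\qquad(p,q>0).
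\end{align}
So $\psi$ is non-negative, non-decreasing and concave, and $\psi(tp,tq)/t$ is non-increasing in $t$. It is also smooth on $(0,\infty)^2$, because $\rho^{p/2}\sigma^q\rho^{p/2}$ has constant non-zero rank. This gives the first claim, with the minimum in \eqref{eq:legendre} attained at $(x,y)=\nabla\psi(p,q)$.

For the second claim, let $w_n(x,y)$ be the left-hand side of \eqref{eq:limit}. By \eqref{eq:omega},
\begin{align*}
w_n(x,y)=\min_{S_n}\big\{\bar w+(\bar x-x)_++(\bar y-y)_+\big\}+o(1).
\end{align*}
Since $t_+\ge pt$ for $0<p\le1$, \eqref{eq:min} gives $\liminf w_n\ge W$.

Conversely, fix $\eta>0$ and let $(p,q)$ maximise $\psi(p,q)-px-qy+\eta\log(pq)$ on $(0,1]^2$. A maximiser exists because $\psi$ is bounded there. The minimisers in \eqref{eq:min} at this $(p,q)$ form a bounded sequence. Any limit point $(x_*,y_*,w_*)$ defines an affine function which lies above $\psi$ on $(0,\infty)^2$ and touches it at $(p,q)$. So the limit point is unique, and $(x_*,y_*)=\nabla\psi(p,q)$. Optimality of $p$ means that $x_*-x=-\eta/p$ if $p<1$, and that $x_*-x\ge-\eta$ if $p=1$. In both cases $(x_*-x)_+\le p(x_*-x)+\eta$, and similarly for $y$. Therefore
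\begin{align*}
\limsup_n w_n(x,y)\le\psi(p,q)-px-qy+2\eta\le W(x,y)+2\eta .
\end{align*}
Each $w_n$ is $1$-Lipschitz in each variable and depends only on $\min\{x,K\}$ and $\min\{y,K\}$. So the convergence is uniform and $W$ inherits these properties.

For the third claim, let $\Pi$ project onto $\supp\rho\cap\supp\sigma$. The Lie--Trotter formula for positive semi-definite matrices \cite[Section 4]{HP93} states that
\begin{align*}
\lim_{t\downarrow0}\big(\rho^{t\theta/2}\sigma^{t(1-\theta)}\rho^{t\theta/2}\big)^{1/t}=\Pi\exp\big(\theta\,\Pi(\log\rho)\Pi+(1-\theta)\,\Pi(\log\sigma)\Pi\big).
\end{align*}
Together with the Gibbs variational principle this gives \eqref{eq:flat}, with $\psi^\flat=\infty$ if $\Pi=0$. Thus $W(x,y)=0$ exactly when $\psi^\flat(\theta)\le\theta x+(1-\theta)y$ for all $\theta$. The minimax theorem, applied to $\theta\in[0,1]$ and the states supported in $\Pi$, finishes the proof.
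\end{proof}

Applied to the target with $m=\lfloor Rn\rfloor$, the lemma gives, uniformly on bounded sets,
\begin{align}\label{eq:WR}
-\tfrac1n\log\omega'_m(e^{-nx},e^{-ny})\longrightarrow W'_R(x,y):=\sup_{0<p,q\le1}\{R\psi'(p,q)-px-qy\}.
\end{align}
For an orthogonal target both sides are infinite. By the definition \eqref{eq:R0},
\begin{align}\label{eq:equiv}
R\le R_0(a,b)\quad\Longleftrightarrow\quad W(x,y)\ge\min\{W'_R(x,y),\,a-x,\,b-y\}\ \text{ for all }x,y\ge0.
\end{align}

\section{Transformations with an arbitrary target}\label{sec:general}

We start with two one-shot statements, for a source of dimension $d$ and a target of dimension $d'$. The first says that, up to a dimensional factor, a channel can lower the overlap only by making errors.

\begin{lemma}\label{lem:converse}
For every channel $\cN$ and all $\lambda,\mu>0$,
\begin{align*}
\omega(\lambda,\mu)\le d^2(1+d')^2\Big(\omega'(\lambda,\mu)+\frac{\alpha(\cN)}\lambda+\frac{\beta(\cN)}\mu\Big).
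\end{align*}
\end{lemma}

\begin{proof}
Take $\eps>\alpha(\cN)$ and $\delta>\beta(\cN)$, so that $\cN(\rho)\le\rho'+\eps\1$ and $\cN(\sigma)\le\sigma'+\delta\1$. Put $A=\min\{1,(\rho'+\eps\1)/\lambda\}$ and $B=\min\{1,(\sigma'+\delta\1)/\mu\}$.

Each of the $d^2$ terms of \eqref{eq:omega} equals $|\ip uv|^2$ for vectors of norm at most one with $\lambda\kb u\le\rho$ and $\mu\kb v\le\sigma$. Let $V$ be a Stinespring isometry of $\cN$. Since $A^{-1}\le\1+\lambda(\rho'+\eps\1)^{-1}$,
\begin{align*}
\|(A^{-1/2}\otimes\1)Vu\|^2=\Tr\big[A^{-1}\cN(\kb u)\big]\le1+\Tr\big[(\rho'+\eps\1)^{-1}\cN(\rho)\big]\le1+d'.
\end{align*}
The same holds for $B$ and $v$. Hence $|\ip uv|=|\ip{Vu}{Vv}|\le(1+d')\|A^{1/2}B^{1/2}\|$.

Finally, let $A_0=\min\{1,\rho'/\lambda\}$ and $B_0=\min\{1,\sigma'/\mu\}$. Then $A\le A_0+(\eps/\lambda)\1$ and $B\le B_0+(\delta/\mu)\1$, so
\begin{align*}
\|A^{1/2}B^{1/2}\|^2\le\|A_0^{1/2}B^{1/2}\|^2+\frac\eps\lambda\le\Tr(A_0B_0)+\frac\delta\mu+\frac\eps\lambda .
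\end{align*}
Let $\eps\downarrow\alpha(\cN)$ and $\delta\downarrow\beta(\cN)$.
\end{proof}

The second says that this condition is sufficient once the dimensional factor is moved to the other side.

\begin{lemma}\label{lem:direct}
Let $\eps,\delta\ge0$. Suppose that, whenever $\lambda_i>\eps$ and $\mu_j>\delta$,
\begin{align*}
(2d^2d')^2\,|\ip{e_i}{f_j}|^2\le\max\Big\{\omega'(\lambda_i,\mu_j),\frac\eps{\lambda_i},\frac\delta{\mu_j}\Big\}.
\end{align*}
Then there is a channel with $\alpha(\cN)\le(d+1)\eps$ and $\beta(\cN)\le(d+1)\delta$.
\end{lemma}

\begin{proof}
Below, $i$ and $j$ range only over indices with $\lambda_i>\eps$ and $\mu_j>\delta$. Call two vectors $u,v$ of the target space $\cH'$ admissible for $(i,j)$ if they have norm at most one and
\begin{align*}
\big[\lambda_i\kb u\le\rho'\ \text{ or }\ \lambda_i\|u\|^2\le\eps\big]\quad\text{and}\quad\big[\mu_j\kb v\le\sigma'\ \text{ or }\ \mu_j\|v\|^2\le\delta\big].
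\end{align*}
There are admissible vectors for which $d'^2|\ip uv|^2$ is at least the maximum in the hypothesis. For its first entry, use the largest term in the sum defining $\omega'(\lambda_i,\mu_j)$. For the second, let $f'$ be a unit eigenvector for the largest eigenvalue of $\sigma'$, and take $u=\sqrt{\eps/\lambda_i}\,f'$ and $v=f'/\sqrt{d'}$. The third is symmetric. Put $h=1/(2d^2)$. Multiplying $u$ by a scalar of modulus at most one, we obtain admissible vectors with
\begin{align*}
h\ip{u_{ij}}{v_{ij}}=\ip{e_i}{f_j}.
\end{align*}

Let $X$ be the sum of $h\lambda_i\kb{u_{ij}}$ over those $(i,j)$ with $\lambda_i\kb{u_{ij}}\le\rho'$. Then $X\le\rho'/2$, so $\tau=(\rho'-X)/(1-\Tr X)$ is a state. Define $\tilde\tau$ in the same way from $\sigma'$ and the $v_{ij}$. Choose an environment $\mathcal E$ containing orthonormal vectors $|ij\rangle$. Choose also purifications $\chi_i$ of $\tau$ and $\tilde\chi_j$ of $\tilde\tau$, whose supports in $\mathcal E$ are orthogonal to each other and to all $|ij\rangle$. Set
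\begin{align*}
\hat e_i=\sqrt h\sum_ju_{ij}\otimes|ij\rangle+c_i\chi_i,\qquad\hat f_j=\sqrt h\sum_iv_{ij}\otimes|ij\rangle+\tilde c_j\tilde\chi_j,
\end{align*}
with $c_i,\tilde c_j\ge0$ chosen to make these unit vectors. Each of the two families is orthonormal, and $\ip{\hat e_i}{\hat f_j}=\ip{e_i}{f_j}$. After enlarging $\mathcal E$, there is therefore an isometry $\cH\to\cH'\otimes\mathcal E$ with $e_i\mapsto\hat e_i$ and $f_j\mapsto\hat f_j$.

The corresponding channel satisfies $\cN(\rho)=X+c\tau+Y$ for a number $c$. Here $Y\ge0$ collects the remaining terms $h\lambda_i\kb{u_{ij}}$ and the image of the part of $\rho$ with eigenvalues at most $\eps$. So $\Tr Y\le(d+1)\eps$. Taking traces determines $c$ and gives $\cN(\rho)-\rho'=Y-(\Tr Y)\tau$. Hence $\alpha(\cN)\le\Tr Y$. The bound on $\beta(\cN)$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work with reduced pairs, so all dimensional factors are $e^{o(n)}$. Clearly $R(a,b)\le R_{\rm aux}(a,b)$.

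For the converse, suppose that $R$ is achievable with the auxiliary qubit. The qubit multiplies the overlap of the source by $\Tr(\phi_n\tilde\phi_n)=e^{-o(n)}$. Apply Lemma~\ref{lem:converse} with $\lambda=e^{-nx}$ and $\mu=e^{-ny}$. By \eqref{eq:limit} and \eqref{eq:WR} we get the right-hand side of \eqref{eq:equiv}, so $R\le R_0(a,b)$. This argument needs the error bounds only along a subsequence.

Next let $0<R<R_0(a,b)$. For non-zero eigenvalues of the reduced source we have $|\ip{e_i}{f_j}|^2\le\omega_n(\lambda_i,\mu_j)$. Thus \eqref{eq:limit}, \eqref{eq:WR} and \eqref{eq:equiv} give, uniformly in such $i,j$,
\begin{align}\label{eq:key}
|\ip{e_i}{f_j}|^2\le e^{o(n)}\max\Big\{\omega'_m(\lambda_i,\mu_j),\frac{e^{-na}}{\lambda_i},\frac{e^{-nb}}{\mu_j}\Big\}.
\end{align}
The auxiliary qubit multiplies the left-hand side by $\Tr(\phi_n\tilde\phi_n)$. Choose this number so that it cancels both the factor $e^{o(n)}$ and the dimensional factor of Lemma~\ref{lem:direct}. That lemma, with $\eps=e^{-na}$ and $\delta=e^{-nb}$, then proves $R_{\rm aux}(a,b)=R_0(a,b)$.

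In case (i) the source itself supplies the margin. Fix $R<R_1<R_0(a,b)$ and $0<\eta<\min\{a,b\}$. Put $\eps=e^{-n(a-\eta)}$ and $\delta=e^{-n(b-\eta)}$. Eigenvalues $\lambda_i=e^{-nx}>\eps$ and $\mu_j=e^{-ny}>\delta$ correspond to points of the compact box
\begin{align*}
0\le x\le\min\{a-\eta,K\},\qquad0\le y\le\min\{b-\eta,K\}.
\end{align*}
By subcriticality and Lemma~\ref{lem:W}, $W\ge w_0$ on this box for some $w_0>0$. Since $W'_R\le(R/R_1)W'_{R_1}$, applying \eqref{eq:equiv} to $R_1$ gives on the box
\begin{align*}
W(x,y)\ge\min\{W'_R(x,y),\,a-\eta-x,\,b-\eta-y\}+\min\{\eta,(1-R/R_1)w_0\}.
\end{align*}
So the hypothesis of Lemma~\ref{lem:direct} holds for large $n$ without the qubit. Letting $\eta\to0$ slowly with $n$ shows that $R$ is $(a,b)$-achievable.

In case (ii), if the supports of the source intersect trivially then every $(a,b)$ is subcritical. Suppose instead that those of the target do, and that $(a,b)$ is not subcritical. Then $\Gamma(a,b)$ contains a point with $W(x,y)=0$, while $\psi'(t,t)/t\to\infty$ as $t\downarrow0$ by \eqref{eq:flat}. Hence $R_0(a,b)=0=R(a,b)$.
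\end{proof}

\section{Transformations with a commuting target}\label{sec:comm}

Beyond the subcritical region the relevant eigenvectors of the source are no longer nearly orthogonal, and Lemma~\ref{lem:direct} does not apply. For commuting targets the next lemma replaces it. It turns a decomposition of the identity into non-Hermitian pieces into a measurement, and it controls the cumulative sums of this measurement from both sides.

\begin{lemma}\label{lem:nested}
Let $\1=A_1\ge\dots\ge A_k\ge0$ and $0\le B_1\le\dots\le B_k=\1$ be operators on $\cH$. Suppose that
\begin{align*}
\1=\sum_{l=1}^kA_l^{1/2}Y_lB_l^{1/2}\qquad\text{with }\|Y_l\|\le\kappa,\quad\kappa\ge1 .
\end{align*}
Then there is a POVM $M_1,\dots,M_k$ such that, for all $l$ and with $L=24k^3\kappa^6$,
\begin{align*}
L^{-1}A_l\le\sum_{i\ge l}M_i\le LA_l,\qquad L^{-1}B_l\le\sum_{i\le l}M_i\le LB_l .
\end{align*}
\end{lemma}

\begin{proof}
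Let $\mathcal K$ be the direct sum of $k$ blocks, each equal to $\cH\oplus\cH$. Let $\Pi_l$ be the projector onto block $l$, and let $\Pi_{\le l}$, $\Pi_{\ge l}$ be the partial sums. Define $U,V:\cH\to\mathcal K$ by their blocks
\begin{align*}
U_lv=(A_l^{1/2}v,\,0),\qquad V_lv=(Y_lB_l^{1/2}v,\,B_l^{1/2}v).
\end{align*}
Then $U^\dagger V=\1$. With $J=2k\kappa^2\geq2$ we also have $\|U\|^2,\|V\|^2\le J$ and
\begin{align}\label{eq:UV}
A_l\le U^\dagger\Pi_{\ge l}U\le JA_l,\qquad B_l\le V^\dagger\Pi_{\le l}V\le JB_l .
\end{align}

We now deform $U$ and $V$ into a single isometry. Let $\Pi^\perp$ project onto the orthogonal complement of the range of $U$, and put $G=VV^\dagger+\Pi^\perp$. Then $GU=V$ and $\|G\|\le J+1$. Any $w\in\mathcal K$ can be written as $w=Uu+\Pi^\perp w$, and then $u=V^\dagger w-V^\dagger\Pi^\perp w$. Consequently
\begin{align*}
\|w\|^2\le\big(\sqrt J\,\|V^\dagger w\|+(J+1)\|\Pi^\perp w\|\big)^2\le3J^2\ip w{Gw}.
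\end{align*}
So $G$ has a Cholesky factorisation $G=F^\dagger F$, with $F$ upper triangular in a basis ordered by blocks and $\|F^{\pm1}\|^2\le3J^2$. Set
\begin{align*}
Z:=FU=(F^\dagger)^{-1}V.
\end{align*}
Then $Z^\dagger Z=U^\dagger V=\1$, so the operators $M_l:=Z^\dagger\Pi_lZ$ form a POVM. Triangularity gives
\begin{align*}
\Pi_{\ge l}F^{\pm1}=\Pi_{\ge l}F^{\pm1}\Pi_{\ge l},\qquad\Pi_{\le l}(F^\dagger)^{\pm1}=\Pi_{\le l}(F^\dagger)^{\pm1}\Pi_{\le l}.
\end{align*}
Hence, for every $v$, the number $\|\Pi_{\ge l}Zv\|^2$ is within a factor $3J^2$ of $\|\Pi_{\ge l}Uv\|^2$. Likewise $\|\Pi_{\le l}Zv\|^2$ is within that factor of $\|\Pi_{\le l}Vv\|^2$. Together with \eqref{eq:UV} this proves the claim with $L=3J^3$.
\end{proof}

We need two known results. The first is the strong converse exponent of Mosonyi and Ogawa \cite{MO}: for $y\ge0$,
\begin{align}\label{eq:MO}
e^{-nC(y)-o(n)}\le\max\big\{\Tr(\Lambda\rho^{\otimes n})\,\big|\,0\le\Lambda\le\1,\ \Tr(\Lambda\sigma^{\otimes n})\le e^{-ny}\big\}\le e^{-nC(y)}.
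\end{align}
(If $\supp\rho\not\subseteq\supp\sigma$, use the projector onto the kernel of $\sigma^{\otimes n}$.) The term $o(n)$ is uniform for bounded $y$, because the maximum is monotone in $y$ and $C$ is $1$-Lipschitz.

The second is the approximate form of Blackwell's theorem \cite{Tor,Ren}; see also \cite[Eq.~(2)]{LB}. Say that a test has \emph{values} $(\pp,\qq)$ if these are its acceptance probabilities in the two states of a pair. Suppose that source and target both commute, and that for each target test with values $(\pp,\qq)$ there is a source test with values $\hat\pp\ge\pp-\eps$ and $\hat\qq\le\qq+\delta$. Then some channel has $\alpha\le\eps$ and $\beta\le\delta$.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:comm}]
For the converse let the target be arbitrary, let $R$ be $(a,b)$-achievable and let $0\le y<b$. By \eqref{eq:MO} there are tests on $m$ target copies with values $\pp\ge e^{-nC'_R(y)-o(n)}$ and $\qq\le e^{-ny}$. Pulled back through the channel, they have values $\hat\pp\ge\pp-\alpha_n$ and $\hat\qq\le2e^{-ny}$ for large $n$. So $\hat\pp\le2e^{-nC(y)}$ by \eqref{eq:MO}, and \eqref{eq:tail} follows. Thus $R\le R_+$. By symmetry $R\le R_-$, and $R\le R_0$ by Theorem~\ref{thm:main}.

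For achievability fix $0<R<R_1<\min\{R_0,R_+,R_-\}$. Put $m_1=\lfloor R_1n\rfloor$, $\eps=e^{-na}$ and $\delta=e^{-nb}$.

\emph{Step 1: the measurement.} Diagonalise the reduced pair of $m_1$ target copies. Let $(P_l,Q_l)$, $1\le l\le k$, be its pairs of diagonal entries other than $(0,0)$, in order of decreasing $P_l/Q_l$. Here $k$ is polynomial in $n$. Put
\begin{align*}
r_l=\sum_{i\ge l}P_i,\qquad t_l=\sum_{i\le l}Q_i,\qquad A_l=g_{r_l+\eps}(\rho_n),\qquad B_l=g_{t_l+\delta}(\sigma_n),
\end{align*}
where $g_t(\lambda)=\min\{1,t/\lambda\}$ and $g_t(0)=1$. We claim that for every pair of eigenvectors $e_i,f_j$ of the reduced source there is an $l$ with
\begin{align}\label{eq:assign}
|\ip{e_i}{f_j}|^2\le e^{o(n)}g_{r_l+\eps}(\lambda_i)\,g_{t_l+\delta}(\mu_j).
\end{align}
If $\lambda_i\le\eps$ take $l=k$, and if $\mu_j\le\delta$ take $l=1$. Otherwise use \eqref{eq:key} at the rate $R_1$. For its first entry take the index of the largest term in $\omega'_{m_1}(\lambda_i,\mu_j)=\sum_lg_{P_l}(\lambda_i)g_{Q_l}(\mu_j)$. For the second take $l=k$, and for the third $l=1$.

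Group the non-zero terms of $\1=\sum_{i,j}\ip{e_i}{f_j}\,|e_i\rangle\!\langle f_j|$ according to this $l$. By \eqref{eq:assign}, group $l$ equals $A_l^{1/2}Y_lB_l^{1/2}$ for an operator $Y_l$ whose matrix entries, and hence norm, are at most $e^{o(n)}$. Let $M_1,\dots,M_k$ be the POVM of Lemma~\ref{lem:nested}.

\emph{Step 2: comparison of tests.} We show that there is $1\le L_n=e^{o(n)}$ with the following property. For each test on $m_1$ target copies, with values $(\pp_1,\qq_1)$, there is a test on the outcome of the POVM whose values $(\hat\pp,\hat\qq)$ satisfy
\begin{align}
1-\hat\pp&\le L_n(1-\pp_1+\eps),&\hat\qq&\le L_n(\qq_1+\delta),\label{eq:middle}\\
\pp_1&\le L_n\hat\pp+\eps,&1-\qq_1&\le L_n(1-\hat\qq)+\delta.\label{eq:tails}
\end{align}
These inequalities are preserved under mixing, and they become weaker when $\pp_1$ decreases or $\qq_1$ increases. By the Neyman--Pearson lemma it is thus enough to treat the tests accepting $\{1,\dots,l\}$. The cases $l=0$ and $l=k$ are trivial. Otherwise $(\pp_1,\qq_1)=(1-r_{l+1},t_l)$, and we use $T_l=M_1+\dots+M_l$. Since $\Tr(\rho_nA_{l+1})\le N_n(r_{l+1}+\eps)$ and $\Tr(\sigma_nB_l)\le N_n(t_l+\delta)$, the upper bounds of Lemma~\ref{lem:nested} give \eqref{eq:middle}.

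For \eqref{eq:tails} put $t=t_l+\delta$. Every test $\Lambda$ with $\Tr(\Lambda\sigma_n)\le t$ satisfies $\Lambda\le(N_n+1)B_l$. For $t>0$ this follows from $\Tr(B_l^{-1}\Lambda)\le\Tr[(\1+\sigma_n/t)\Lambda]\le N_n+1$, and for $t=0$ it holds because $B_l$ projects onto $\ker\sigma_n$. The lower bound of Lemma~\ref{lem:nested} then gives $\Lambda\le e^{o(n)}T_l$. So it suffices to find such a $\Lambda$ with
\begin{align*}
\pp_1\le e^{o(n)}\Tr(\Lambda\rho_n)+\eps .
\end{align*}
If $t\ge1$ take $\Lambda=\1$. If $\supp\rho\not\subseteq\supp\sigma$, take the projector onto $\ker\sigma_n$. Assume now that neither case holds, so in particular $C(y)>0$ for large $y$.

If $t=0$, then $b=\infty$ and \eqref{eq:tail} forces $C'\not\equiv0$. Hence $\supp\rho'\subseteq\supp\sigma'$ and $\pp_1=0$. Otherwise $t=e^{-ny}$ with $0<y\le b$, and $y$ is bounded independently of $n$ and $l$. By \eqref{eq:MO} for the target, and by \eqref{eq:tail}, which extends to a finite $y=b$ by continuity,
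\begin{align*}
\pp_1\le e^{-nC'_{R_1}(y)}\le e^{-nC(y)}+\eps .
\end{align*}
Now \eqref{eq:MO} for the source provides $\Lambda$. This proves the first inequality in \eqref{eq:tails}. The second is symmetric.

\emph{Step 3: removing the factor $L_n$.} Consider a test on $m=\lfloor Rn\rfloor$ target copies which accepts a union of type classes, and let $(\pp,\qq)$ be its values. Lemma~\ref{lem:amplify} in the appendix provides a test on $m_1$ copies with values $(\pp_1,\qq_1)$, to which we apply Step 2. Let $n$ be so large that $L_n\le e^{cn}$, with $c$ from that lemma.

If $1-\pp_1\le e^{-cn}(1-\pp)$, then \eqref{eq:middle} gives $\hat\pp\ge\pp-L_n\eps$. If instead $\pp_1\ge e^{cn}\pp$, then \eqref{eq:tails} gives the same. In the same way $\hat\qq\le\qq+L_n\delta$. The values of an arbitrary target test are a convex combination of those just treated, so the conclusion extends to all tests. By the approximate Blackwell theorem, the outcome of the POVM can be processed into $m$ target copies with errors at most $L_n\eps$ and $L_n\delta$. Hence $R$ is $(a,b)$-achievable.
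\end{proof}

\section{From $s$-hypothesis testing to $s$-transformations}\label{sec:s}

Fix $s,R>0$, and let $Q_n^{(s)}$ be the error \eqref{eq:Qs} for $n$ source copies and $\lfloor Rn\rfloor$ target copies. Define
\begin{align*}
E_s(R)&:=\inf\Big\{\max\Big\{\frac{x+W(x,y)}s,\ y+W(x,y)\Big\}\ \Big|\ x,y\ge0,\ W(x,y)<W'_R(x,y)\Big\},\\
\xi^\flat_s&:=\min_\tau\max\big\{D(\tau\|\rho)/s,\ D(\tau\|\sigma)\big\}.
\end{align*}
The function $E_s$ is non-increasing, and $E_s(R^+)$ denotes its limit from the right.

\begin{corollary}\label{cor:s}
We have
\begin{align*}
\min\{E_s(R^+),\xi_s^\flat\}\le\liminf_{n\to\infty}\frac{-\log Q_n^{(s)}}n\le\limsup_{n\to\infty}\frac{-\log Q_n^{(s)}}n\le E_s(R).
\end{align*}
In case (ii) of Theorem~\ref{thm:main} the term $\xi^\flat_s$ can be omitted. If the target states are pure with $\Tr(\rho'\sigma')=e^{-\ell}$ and $R\ell>\min W$, then the limit exists and equals \eqref{eq:pure}. For $\ell=\infty$ only $z=1$ is allowed there, and the limit is $\xi_s(\rho\|\sigma)$.
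\end{corollary}

\begin{proof}
For $E>0$, the inequality $E\le E_s(R)$ is equivalent to $R\le R_0(sE,E)$. Likewise $E\le\xi^\flat_s$ is equivalent to subcriticality of $(sE,E)$. The bounds thus follow from Theorem~\ref{thm:main}, whose converse holds along subsequences.

For a pure target, $\psi'\equiv\ell$ and $W'_R\equiv R\ell$. Consider the convex problem of minimising $t$ subject to
\begin{align*}
x+W(x,y)\le st,\qquad y+W(x,y)\le t,\qquad W(x,y)\le R\ell,\qquad x,y\ge0.
\end{align*}
It is strictly feasible when $R\ell>\min W$. Hence its value is $E_s(R)$, and Lagrange duality gives
\begin{align*}
E_s(R)=\sup_{\substack{u,v,\nu\ge0\\su+v=1}}\Big\{\min_{0\le x,y\le K}\big[ux+vy+(u+v+\nu)W(x,y)\big]-\nu R\ell\Big\}.
\end{align*}
If $\ell=\infty$ the third constraint is absent and $\nu=0$. By continuity we may assume $u,v>0$. Put $(p,q)=(u,v)/(u+v+\nu)$ and use \eqref{eq:legendre} to get
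\begin{align*}
E_s(R)=\sup_{p,q>0,\ p+q\le1}\frac{\psi(p,q)-(1-p-q)R\ell}{sp+q}.
\end{align*}
This is \eqref{eq:pure} with $p=\theta/z$ and $q=(1-\theta)/z$. It is finite and convex in $R$ on the open range $R\ell>\min W$, so $E_s(R^+)=E_s(R)$.
\end{proof}

By Lemma~\ref{lem:W}, $\min W=0$ when the supports of $\rho$ and $\sigma$ intersect non-trivially. This gives the statement made in the introduction.

For a non-commuting source of full rank, the Golden--Thompson inequality is strict \cite{Hiai}. So $\psi^\flat(\theta)>\psi(\theta,1-\theta)$ for $0<\theta<1$, and therefore $\xi_s^\flat>\xi_s(\rho\|\sigma)$ for every $s>0$. For all such sources, case (i) of Theorem~\ref{thm:main} thus reaches strictly beyond the exponents of hypothesis testing.

\begin{remark}\label{rem:tests}\upshape
The exponents of hypothesis testing do not determine $R(a,b)$, even for commuting targets. Compare two pure states of squared overlap $1/2$ with the pair
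\begin{align}\label{eq:erasure}
\rho=\operatorname{diag}(\tfrac12,\tfrac12,0),\qquad\sigma=\operatorname{diag}(0,\tfrac12,\tfrac12).
\end{align}
Both sources have $\Tr(\rho^\theta\sigma^{1-\theta})=1/2$ for all $0<\theta<1$. So they have the same $\xi_s$ and the same Hoeffding bound. Both also have $C=0$ in either order of the states, so $R_\pm=\infty$.

However, $\psi(p,q)=\log2$ for the first source and $\psi(p,q)=(p+q)\log2$ for the second. For $a,b>\log2$ the set $\Gamma(a,b)$ contains $(0,0)$ and $(\log2,\log2)$, respectively. Hence $R_0=\inf\psi/\psi'$ in both cases, which equals
\begin{align*}
\frac{\log2}{\psi'(1,1)}\qquad\text{and}\qquad\frac{\log2}{\sup_\theta\psi'^\flat(\theta)},
\end{align*}
respectively. For the target $\rho'=\operatorname{diag}(\frac34,\frac14)$, $\sigma'=\operatorname{diag}(\frac14,\frac34)$, the second rate is twice the first.
\end{remark}

\begin{remark}\label{rem:open}\upshape
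The hypotheses for equality in Theorems~\ref{thm:main} and~\ref{thm:comm} cannot simply be dropped. Take the source \eqref{eq:erasure} and a non-commuting target of full rank. If $a,b$ are large and $R$ is $(a,b)$-achievable, then $\cN(\rho^{\otimes n})\le2\rho'^{\otimes m}$ and $\cN(\sigma^{\otimes n})\le2\sigma'^{\otimes m}$ for large $n$. Both outputs dominate $2^{-n}$ times one and the same state. Monotonicity of the weighted geometric mean $\#_\theta$ therefore gives $2^{-n}\le2\,(\Tr[\sigma'\#_\theta\rho'])^m$.

For non-commuting states of full rank, $-\log\Tr[\sigma'\#_\theta\rho']>\psi'^\flat(\theta)$ for $0<\theta<1$ \cite{HP93,Hiai}. Choosing $\theta$ to maximise $\psi'^\flat$, we obtain $R(a,b)<R_0(a,b)$, although $R_\pm=\infty$.
\end{remark}

\appendix
\section{Improving classical tests with additional copies}

This appendix contains the classical statement used in Step 3 of the proof of Theorem~\ref{thm:comm}. We use the standard estimates of the method of types and the classical Stein lemma with its strong converse \cite{CK}.

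\begin{lemma}\label{lem:amplify}
Let $P\neq Q$ be distributions on a finite set. Let $0<R<R_1$, $m=\lfloor Rn\rfloor$ and $m_1=\lfloor R_1n\rfloor$. There is $c>0$ such that the following holds for all large $n$. For every union of type classes of length $m$, with values $(\pp,\qq)$, there is a test on $m_1$ copies whose values satisfy
\begin{align*}
&\big[\,1-\pp_1\le e^{-cn}(1-\pp)\ \text{ or }\ \pp_1\ge e^{cn}\pp\,\big]\\
\text{and}\quad&\big[\,\qq_1\le e^{-cn}\qq\ \text{ or }\ 1-\qq_1\ge e^{cn}(1-\qq)\,\big].
\end{align*}
\end{lemma}

\begin{proof}
Write $D=D(P\|Q)\in(0,\infty]$. The constant $c$ may decrease from line to line, but it does not depend on the given test.

\emph{The case $\pp\le1/2$.} If $\pp=0$, always reject. If $D=\infty$, accept exactly the sequences which are impossible under $Q$. Otherwise $\qq=e^{-ny}$ with $y\le y_1$ for a constant $y_1$. Fix $y_0\in(RD,R_1D)$.

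If $y\le y_0$, accept the types in a small neighbourhood of $P$. This gives $1-\pp_1\le e^{-cn}/2$ and $\qq_1\le e^{-n(y_0+c)}$, which suffices.

Suppose that $y_0\le y\le y_1$. For the pair $(P,Q)$, with R\'enyi divergences $D_\gamma$, we have
\begin{align*}
C'_R(y)=\max_{0\le u\le1}u\big(y-RD_{1/(1-u)}(P\|Q)\big).
\end{align*}
Then $C'_R(y)>C'_{R_1}(y)$. This is clear if the maximum for $R_1$ is attained at some $u>0$, and otherwise $C'_{R_1}(y)=0<C'_R(y)$ because $y>RD$. By compactness the difference is at least $3c$ on $[y_0,y_1]$. Now \eqref{eq:MO} gives a test with $\qq_1\le e^{-n(y+c)}$ and
\begin{align*}
\pp_1\ge e^{-nC'_{R_1}(y)-cn-o(n)}\ge e^{cn}e^{-nC'_R(y)}\ge e^{cn}\pp .
\end{align*}

\emph{The case $\qq\ge1/2$.} Exchange $P$ and $Q$, and apply the first case to the complementary test.

\emph{The case $\pp>1/2>\qq$.} Fix a small $\eta>0$. To each type $\tau$ of length $m_1$ assign a type $\bar\tau$ of length $m$, at distance $O(1/n)$, with $\supp\bar\tau\subseteq\supp\tau$. Accept $\tau$ if $D(\tau\|P)<\eta$, and reject it if $D(\tau\|Q)<\eta$. These conditions exclude each other for small $\eta$. In all other cases treat $\tau$ as the given test treats $\bar\tau$.

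We claim that every accepted type class has probability at most $e^{-cn}\qq$ under $Q^{\otimes m_1}$. We may assume $D(\tau\|Q)<\infty$, since otherwise this probability is zero. If $\tau$ was accepted through $\bar\tau$, then $D(\tau\|Q)\ge\eta$ and $\qq\ge e^{-mD(\tau\|Q)-o(n)}$. As the class of $\tau$ has probability at most $e^{-m_1D(\tau\|Q)}$, the claim follows.

Suppose instead that $D(\tau\|P)<\eta$. For small $\eta$, $\tau$ then has the same support as $P$, so $D<\infty$. Moreover $R_1D(\tau\|Q)\ge RD+2c$, by continuity. The strong converse gives $\qq\ge e^{-mD-o(n)}$, because $\pp>1/2$. This proves the claim.

There are only polynomially many types, so $\qq_1\le e^{-cn}\qq$ after decreasing $c$. By symmetry $1-\pp_1\le e^{-cn}(1-\pp)$.
\end{proof}

\end{document}
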